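# $k$ Nearest Neighbours with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask whether the nearest neighbour approach to adversarial contextual bandits extends to a vote among the $k$ nearest neighbours. Statistically the extension is free, but computationally it fails. If one-way functions exist, then a voting rule on two actions can be efficiently competed with, at a polynomial rate, if and only if it always follows the same neighbour. The hard instances lie in the euclidean plane, and their policies agree with all but one of the $k$ neighbours on all but $T^\epsilon$ of the $T$ trials. If local pseudorandom generators exist, such instances force linear regret. We also give algorithms for the three natural ways of restricting these instances. On the line every rule admits square-root regret in polynomial time. A polynomial aspect ratio allows an approximation scheme in any fixed dimension. A random order allows a polynomial rate in any metric space.

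## 1 Introduction

In this paper we study voting among neighbours in the contextual bandit problem. On each of $T$ trials we see a context from a metric space, choose one of $K$ actions, and observe the loss of that action only. Contexts and losses are arbitrary.

Pasteris, Hicks and Mavroudis [18] measure the complexity $\Phi$ of a policy by counting the trials on which it disagrees with its own action at the nearest earlier context. When tuned, their algorithm CBNN has regret $\tilde{\mathcal O}(\sqrt{\Phi KT})$. Given the neighbours, it needs polylogarithmic time per trial.

This count is the number of mistakes that the online nearest neighbour rule makes on the policy. In classification one usually prefers a vote among several neighbours, because a vote is not misled by one unusual context. So suppose that we count the mistakes of a vote instead. *Which votes can be competed with efficiently?*

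With unlimited time every vote admits the regret bound of CBNN. We show that in polynomial time, under standard cryptographic assumptions, no genuine vote admits anything close to it. Asking a policy to agree with all $k$ neighbours gives a problem that CBNN solves. Allowing a single neighbour to dissent makes the problem hard, for every $k\geq3$, with two actions and contexts in the plane.

The table summarises our results for the majority vote. Here $k$, $K$ and $d$ are constants and $\Phi$ counts the mistakes of the vote.

| Contexts | Regret in polynomial time |
|---|---|
| The line | $\tilde{\mathcal O}(\sqrt{\Phi T})$ when tuned |
| $\mathbb R^d$ with $d\ge2$ and polynomial aspect ratio | $\epsilon T+\mathcal O(\Phi)$ for each fixed $\epsilon$, but never $\mathrm{poly}(\Phi)\,T^{1-\Omega(1)}$ |
| The plane | $\Omega(T)$, even when $\Phi\le T^\epsilon$ |
| Any metric space, in random order | $\tilde{\mathcal O}(\mathbb E[\Phi]\,T^{1-1/(2k+4)})$ |

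The lower bounds rest on two unconditional constructions. The first simulates any Boolean circuit by votes that never have more than one dissenter. The second realises such votes by a sequence of points in the plane.

The closest earlier works are [18] and its hierarchical refinement [19], both of which attach each trial to a single earlier trial. The $k$ nearest neighbour rule [6] was applied to bandits in [20], with i.i.d. data and regularity conditions on the losses. Online nearest neighbour with fully revealed, noiseless labels is analysed in [8]. We know of no previous algorithm or lower bound for the question above, apart from the exponential time bound that follows from [2] and [4].

Deriving hardness of learning from pseudorandomness is classical [22, 11, 14], and local generators were used for this purpose in [7]. Majority dynamics were shown to simulate circuits, on lattices of dimension at least three, in [17]. Near-unanimous gates appear in [3, 5, 15], and the step of Lemma 4.2 that removes one point at a time comes from that literature. Our algorithms use randomly shifted dissections [1], the construction of tree decompositions from separators [21], and junction tree inference [16]. The graph that arises on the line is a semi-bar visibility graph in the sense of [9].

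## 2 Notation

We write $[m]$ for $\{1,\dots,m\}$ and $[\![p]\!]$ for the indicator of a predicate $p$. The logarithms $\log$ and $\ln$ have bases $2$ and $e$. The bits $0$ and $1$ are identified with the first two actions. The *aspect ratio* of a finite set is the ratio of its largest to its smallest pairwise distance. Unless they appear in a bound, $k$, $K$ and $d$ are constants.

A learner is *efficient* if it is a randomised algorithm with running time polynomial in $T$ and in the length of its input. In upper bounds we count arithmetic operations and ignore rounding.

A string determined by a uniformly random *key* $\omega\in\{0,1\}^\lambda$ is *pseudorandom* if every family of circuits of size polynomial in $\lambda$ distinguishes it from a uniform string with negligible advantage.

## 3 Results

### 3.1 The General Result

The *voting bandit problem* is played by *Learner* against *Nature*. Before play, Nature fixes distinct contexts $x_1,\dots,x_T$ in a metric space and loss vectors $\boldsymbol\ell_1,\dots,\boldsymbol\ell_T\in[0,1]^K$. Trial $t$ has three steps:

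1. Learner observes $x_t$.
2. Learner selects $a_t\in[K]$.
3. Learner observes $\ell_{t,a_t}$.

For $t>k$, the *neighbours* $n_1(t),\dots,n_k(t)\in[t-1]$ are the indices of the $k$ earlier contexts nearest to $x_t$, in order of distance. Ties are broken by a fixed ordering of the space.

**Definition 3.1.** *A policy is a vector $\boldsymbol y\in[K]^T$. The regret against it is:*
$$R(\boldsymbol y):=\sum_{t\in[T]}(\ell_{t,a_t}-\ell_{t,y_t}).$$

**Definition 3.2.** *A rule is a function $f:[K]^k\to[K]$. The complexity of a policy under $f$ is:*
$$\Phi_f(\boldsymbol y):=k+\sum_{t>k}[\![y_t\neq f(y_{n_1(t)},\dots,y_{n_k(t)})]\!].$$

We will use Theorem 3.3 of [18], which says the following. Let indices $n(t)\in[t-1]$ be fixed before play and revealed online, and let $\Phi(\boldsymbol y):=1+\sum_{t>1}[\![y_t\ne y_{n(t)}]\!]$. For any $\rho>0$, CBNN takes time $\mathcal O(\ln(T)^2\ln(K))$ per trial and, for every policy, achieves:
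$$\mathbb E[R(\boldsymbol y)]\in\tilde{\mathcal O}\left(\left(\rho+\Phi(\boldsymbol y)/\rho\right)\sqrt{KT}\right).\tag{1}$$

If time is no concern then this extends to every rule. The extension is a routine use of [2] and [4], which we record as a benchmark.

**Theorem 3.3.** *For any rule $f$ and any $\rho>0$ there is an exponential time learner that, for every policy, achieves:*
$$\mathbb E[R(\boldsymbol y)]\in\mathcal O\left(\left(\rho+\Phi_f(\boldsymbol y)/\rho\right)\sqrt{KT\ln(KT)}\right).\tag{2}$$

We ask much less than this of an efficient learner.

**Definition 3.4.** *A rule $f$ is tractable if there are constants $a,c>0$ and an efficient learner with $\mathbb E[R(\boldsymbol y)]\in\mathcal O(\Phi_f(\boldsymbol y)^aT^{1-c})$ for all contexts in the plane, all losses and all policies.*

*A voting rule is a monotone function $f:\{0,1\}^k\to\{0,1\}$ whose output is complemented when all its inputs are complemented. It is a dictatorship if, for some $i$, it always returns its $i$-th input.*

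The following dichotomy answers our question.

**Theorem 3.5.** *Assume that one-way functions secure against polynomial-size circuits exist. Then a voting rule is tractable if and only if it is a dictatorship.*

For example, a weighted majority without ties is tractable exactly when one weight exceeds the sum of the others.

### 3.2 Bandits in the Plane

Our hard policies satisfy all non-dictatorial voting rules at once.

**Definition 3.6.** *A neighbour $s$ of $t$ is a dissenter if $y_s\ne y_t$. Let $\Psi(\boldsymbol y)$ be $k$ plus the number of trials $t>k$ that have at least two dissenters.*

If $f$ returns an action whenever at least $k-1$ of its inputs equal that action, then $\Phi_f\le\Psi$. For $k\ge3$ this includes plurality voting on any number of actions.

**Theorem 3.7.** *Assume that one-way functions secure against polynomial-size circuits exist. Fix $k\ge3$, $K\geq2$ and $\epsilon\in(0,1)$. For every efficient learner and all sufficiently large $T$ there are contexts in $\{0,\dots,T^2-1\}^2$, losses, and a policy $\boldsymbol y$ of zero loss, with:*
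$$\Psi(\boldsymbol y)\le T^\epsilon\quad;\quad\mathbb E[R(\boldsymbol y)]\ge T^{1-\epsilon}.$$

We say that *local generators exist* if, for every constant $b$, there are maps $\{0,1\}^\lambda\to\{0,1\}^{\lambda^b}$ with pseudorandom output in which each output bit depends on a constant number of key bits. By composition this follows from the existence of one such generator with polynomial stretch. This is a widely used assumption [7, 13], with candidates based on [10].

**Theorem 3.8.** *Assume that local generators exist. Fix $k\ge3$, $K\geq2$ and $\epsilon\in(0,1)$. There is a constant $c>0$ for which the following holds. For every efficient learner and all sufficiently large $T$ there are contexts in the plane with rational coordinates of $\mathcal O(T)$ bits, losses, and a policy $\boldsymbol y$ of zero loss, with:*
$$\Psi(\boldsymbol y)\le T^\epsilon\quad;\quad\mathbb E[R(\boldsymbol y)]\ge cT.$$

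In both theorems the contexts do not depend on the learner. The bounds hold even if Learner knows the contexts in advance and sees the whole loss vector after each trial. Our constants deteriorate very quickly with $k$, and we have not optimised them.

### 3.3 Bandits with Restricted Contexts

Theorem 3.8 uses two dimensions, an exponential aspect ratio and an adversarial order. The next three theorems, which are unconditional, show that each of these is needed.

**Theorem 3.9.** *Suppose that the contexts lie on the real line. Then for every rule $f$ the bound (2) can be achieved in time $T^{\mathcal O(k\log K)}$ per trial, whatever the aspect ratio.*

**Theorem 3.10.** *Suppose that the contexts lie in $[0,\Lambda)^d$, for a known $\Lambda\geq2$, and have pairwise distances at least $1$. For every rule $f$ and every $\epsilon\in(0,1/2]$ there is a learner that takes time $\Lambda^{\mathcal O(\epsilon^{-3(d+1)})}$ per trial and, for every policy, achieves:*
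$$\mathbb E[R(\boldsymbol y)]\le\epsilon T+\mathcal O\left(\Phi_f(\boldsymbol y)\ln(1/\epsilon)/\epsilon\right).$$

For the majority vote and $d\geq2$, Theorem 3.7 rules out improving this running time to a polynomial in $\Lambda$, $T$ and $1/\epsilon$.

**Theorem 3.11.** *Let $f$ be a rule that always returns one of its inputs. Suppose that $T$ fixed contexts, from any metric space, are presented in uniformly random order. There is an efficient learner such that, for every fixed map $\hat y$ from contexts to actions, the policy $y_t:=\hat y(x_t)$ satisfies:*
$$\mathbb E[R(\boldsymbol y)]\in\tilde{\mathcal O}\left(\mathbb E[\Phi_f(\boldsymbol y)]\sqrt K\,T^{1-\frac1{2k+4}}\right).$$

We do not claim that this exponent is optimal.

## 4 The Construction

This section describes the hard instances and Section 5 describes the algorithm. All proofs are in the appendix.

### 4.1 A Simple but Insufficient Construction

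For $k=3$ it is easy to compute with votes. The majority of $(a,b,0)$ is $a\wedge b$, the majority of $(a,b,1)$ is $a\vee b$, and a majority of three has at most one dissenter.

For $k\ge4$ this fails. Any function of $a$ alone, or of $b$ alone, differs from $a\wedge b$ on one of the inputs $(1,0)$, $(0,1)$, $(1,1)$. Among four such functions, two must therefore dissent on the same input. Our remedy is to carry every function of every short tuple of intermediate values through the computation.

### 4.2 Ballot Circuits

**Definition 4.1.** *A ballot circuit is a sequence $F_1,\dots,F_G$ of Boolean functions of a key, called gates. An initial segment of the gates are its sources. Every other gate $g$ has a list $s_1(g),\dots,s_k(g)\in[g-1]$, with repetition allowed, such that for every key $\omega$:*
$$|\{i\in[k]\mid F_{s_i(g)}(\omega)\ne F_g(\omega)\}|\le1.$$
*The circuit has span $W$ if $g-s_i(g)\le W$ for all such $g$ and $i$.*

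**Lemma 4.2.** *There is a ballot circuit on $\{0,1\}^{k^2}$ whose sources are the functions that ignore at least one coordinate, and in which every Boolean function on $\{0,1\}^{k^2}$ appears exactly once.*

Let $q:=k^2-1$. Consider a Boolean circuit of fan-in two with nodes $v_1,\dots,v_S$ in topological order, the inputs coming first. A *register* is an expression $\phi(v_{i_1},\dots,v_{i_q})$ with $\phi:\{0,1\}^q\to\{0,1\}$ and $i_1,\dots,i_q\in[S]$. It is an *input register* if all its nodes are inputs.

**Lemma 4.3.** *There is a ballot circuit with $\mathcal O(S^q)$ gates whose sources are the input registers, and in which every register appears. In particular the output of the Boolean circuit appears.*

### 4.3 Layouts

Take a ballot circuit of span $W$ and define:
$$X:=8k^2(kW+1)\quad;\quad D:=X^2\quad;\quad c(g,i):=2k+8k^2\big(k(g\bmod W)+i\big).$$
Choose integer heights $Y_1<\dots<Y_G$ with consecutive differences at least $2D$. The *layout* presents the following points for $g=1,\dots,G$ in turn.

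1. If $g$ is not a source then, for each $i\in[k]$, present a vertical *wire*. With $s:=s_i(g)$, it consists of the points $(c(g,i),h)$ for $h=Y_s+1,\dots,Y_g-D$, in that order. Its last point is a *tip* of $g$.
2. Present the horizontal *bus* of $g$. It consists of the points $(4kj,Y_g)$ for $j=0,\dots,X/(4k)$, in that order.

A key $\omega$ defines a policy. It gives the label $F_g(\omega)$ to the bus of $g$ and to every wire that starts from that bus. The points themselves do not depend on $\omega$.

Wires are denser than buses, so they pass through earlier buses undisturbed. A new bus starts so far above the tips that each wire contributes at most one neighbour.

**Lemma 4.4.** *Consider any point of the layout other than the first $k$ points of the bus of a source.*

- *If it is on a wire then its neighbours are at distance less than $4k^2$, and none is a dissenter.*
- *If it is on the bus of $g$ then its neighbours are at distance less than $D+1$, and each is on that bus or is a tip of $g$. Hence at most one is a dissenter.*

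For Theorem 3.8 we add a memory. The input registers are stored on a circle, and a distant point reads any chosen register by standing in its direction. Each output of a local generator can then be computed with a constant number of points. Appendix A.4 gives the details.

### 4.4 Tests

Suppose that the contexts are fixed, that each key $\omega$ defines a policy $\boldsymbol y^\omega\in\{0,1\}^T$, and that $N$ fixed trials are designated as *tests*. Set $\ell_{t,a}:=[\![a\ne y^\omega_t]\!]$ on tests and $\ell_{t,a}:=0$ on all other trials. The policy $\boldsymbol y^\omega$ then has zero loss.

**Lemma 4.5.** *Suppose that $T$ and the lengths of the contexts are polynomial in $\lambda$, and that the labels of the tests form a pseudorandom string. Then for every efficient learner and all sufficiently large $T$, some key has $\mathbb E[R(\boldsymbol y^\omega)]\ge N/3$.*

## 5 The Algorithm

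Theorems 3.3, 3.9 and 3.10 all use one variant of EXP4 [2], with parameters $\eta>0$ and $\beta\in(0,1/2]$. Each trial $t>k$ has the factor:
$$\psi_t(\boldsymbol y):=(1-\beta)[\![y_t=f(y_{n_1(t)},\dots,y_{n_k(t)})]\!]+\beta/K.$$
To make inference cheaper the algorithm may *release* a trial, which permanently replaces its factor by the constant $1/K$. The first $k$ trials are released from the start. Trial $t$ proceeds as follows.

1. Release any trials in $[t]$, chosen using only the contexts and independent randomness.
2. For $\boldsymbol y\in[K]^t$ define $w_t(\boldsymbol y):=\prod_{s\le t}\psi_s(\boldsymbol y)\prod_{s<t}\exp(-\eta\hat\ell_{s,y_s})$.
3. Draw $a_t$ from the distribution $p_{t,a}\propto\sum_{\boldsymbol y}[\![y_t=a]\!]w_t(\boldsymbol y)$.
4. For $a\in[K]$ set $\hat\ell_{t,a}:=[\![a=a_t]\!]\ell_{t,a}/p_{t,a}$.

**Lemma 5.1.** *Let $\mathcal R$ be the final set of released trials. For every policy:*
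$$\mathbb E[R(\boldsymbol y)]\le\frac{(\Phi_f(\boldsymbol y)+\mathbb E|\mathcal R|)\ln(K/\beta)+2\beta T}{\eta}+\frac{\eta KT}2.$$

On the line we need no further releases, because the factors form a graphical model of logarithmic treewidth. In higher dimensions we release a trial when a random dissection separates it from one of its neighbours.

## A Proofs

The proofs follow the order of the statements. The proofs of the lemmas do not use the theorems.

### A.1 Theorem 3.3

Release only the first $k$ trials, so that $|\mathcal R|=k\le\Phi_f(\boldsymbol y)$. Apply Lemma 5.1 with $\beta:=1/T$ and $\eta:=\rho\sqrt{\ln(KT)/(KT)}$. ∎

### A.2 Theorem 3.5

Suppose that $f$ always returns its $i$-th input. Run CBNN with $n(t):=n_i(t)$ for $t>k$, and with $n(t):=1$ for $1<t\le k$. Then $\Phi\le\Phi_f$, so Equation (1) with $\rho=1$ shows that $f$ is tractable.

Now suppose that $f$ is not a dictatorship, and let $e_i$ be the $i$-th unit vector. If $f(e_i)=1$ then monotonicity gives $f(z)=1$ whenever $z_i=1$. Complementing then gives $f(z)=0$ whenever $z_i=0$, so $f$ would be a dictatorship. Hence $f(e_i)=0$ for all $i$.

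By monotonicity and complementation, $f$ therefore returns any bit held by at least $k-1$ of its inputs. This forces $k\ge3$ and gives $\Phi_f\le\Psi$. If $f$ were tractable with constants $a$ and $c$, Theorem 3.7 would be contradicted for any $\epsilon<\min\{1,c/(a+1)\}$. ∎

### A.3 Theorem 3.7

By [12] and [11] there is a function $h:\{0,1\}^\lambda\times\{0,1\}^\lambda\to\{0,1\}$, computable in polynomial time, such that $(h(\omega,1),\dots,h(\omega,T))$ is pseudorandom whenever $T$ is polynomial in $\lambda$. Each map $\omega\mapsto h(\omega,i)$ has a circuit with at most $S$ nodes, where $S$ is a fixed polynomial in $\lambda$.

For each $i\in[T]$ let *block* $i$ be the ballot circuit that Lemma 4.3 gives for this map, and concatenate the blocks. The input registers of block $1$ remain sources. In every later block, give each input register the list consisting of $k$ copies of the same register in the previous block. This produces a ballot circuit with span $W\in\mathcal O(S^q)$, all of whose sources lie in block $1$.

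Lay it out with $Y_g:=2Dg$. Each gate uses at most $X+2kDW$ points. Hence there is a constant $b$ such that, for large $\lambda$, both $2D$ and the number of points in each block are at most $\lambda^b$. Set $\lambda:=\lfloor T^{\epsilon/(2b)}\rfloor$ and keep only the first $T$ points. Their coordinates are non-negative integers no greater than $2DT<T^2$.

By Lemma 4.4 only points of block $1$ can have two dissenters, so $\Psi(\boldsymbol y^\omega)\le\lambda^b\le T^\epsilon$.

In each complete block take, as a test, the first point of the bus of the output gate. There are $N\ge T^{1-\epsilon/2}-1$ tests, and their labels are $h(\omega,1),\dots,h(\omega,N)$. Lemma 4.5 gives a key with regret at least $N/3$, which exceeds $T^{1-\epsilon}$ for large $T$. ∎

### A.4 Theorem 3.8

Let $\lambda:=\lfloor T^{\epsilon/(2q)}\rfloor$ and take a local generator with at least $T$ output bits. Let $M\in\mathcal O(\lambda^q)$ be the number of input registers on the $\lambda$ key bits.

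Each output bit has a circuit of constant size on the key bits that it depends on. By Lemma 4.3 it appears in a ballot circuit with at most $G$ gates, for a constant $G$, whose sources are among these $M$ registers. Define $X$ and $D$ using $W:=G$, and set:
$$Z:=4D\quad;\quad Y_g:=-4^{G-g}Z\quad;\quad\alpha:=1/(4^GZM)\quad;\quad Q:=4^{G+2}.$$
Consecutive heights differ by at least $2D$, as a layout requires. We measure angles from the downward vertical.

**The memory.** For each register $j\in[M]$ present $k$ distinct points on the unit circle, with angles in $[j\alpha,j\alpha+\alpha/3]$, labelled by the value of that register. These points can be chosen rational with $\mathcal O(\log T)$ bits.

The *ray of $j$* is the ray from the origin through one of them. Distances to points of the circle are ordered by angle. So from any non-zero point of this ray, the $k$ points of register $j$ are strictly nearer than all other memory points.

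**The gadgets.** The *gadget* of an output bit is the layout of its ballot circuit at the heights $Y_g$, with the following addition. Suppose that the source $g$ is register $j$. Just before the bus of $g$, present $k$ distinct rational *probes* on the ray of $j$, with norms in $[|Y_g|,|Y_g|+1/2]$, labelled by the value of register $j$.

All angles are at most $2M\alpha$, and $2M\alpha|Y_g|\le1/2$. So the probes are within distance $1$ of $(0,Y_g)$. A gadget has at most $C$ points, for a constant $C$, and their norms lie in $[Z,4^GZ]$.

After the memory, present the gadgets of outputs $i=1,\dots,T$, dilating gadget $i$ about the origin by the factor $Q^{T-i}$. Keep only the first $T$ points. All coordinates have $\mathcal O(T)$ bits.

**Counting dissenters.** Fix a gadget and rescale the plane to undo its dilation. The memory now lies on a circle of radius at most $1$ about the origin, and so is at distance at least $Z-1\ge D+1$ from the gadget. Points of earlier gadgets have norm at least $QZ$, and so are at distance at least $15\cdot4^GZ$ from it. There are three kinds of point.

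- *A probe of a source $g$.* Every memory point is within distance $|Y_g|+2$. Apart from other probes of $g$, the earlier points of the gadget have height at most $-4|Y_g|+1$, and so are further away. Hence each neighbour is a probe of $g$ or a memory point of the correct register. None is a dissenter.
- *A point on the bus of a source $g$.* Either the $k$ probes of $g$, or $k$ earlier points of the bus, are within distance $4k^2+1<D$. Every earlier point other than the probes and bus of $g$ is at distance more than $D$. So no neighbour is a dissenter.
- *Any other point.* A wire point is at horizontal distance more than $4k^2$ from all probes. A point on the bus of a non-source is at vertical distance at least $2D-1\ge D+1$ from them. By the distance bounds in Lemma 4.4, the probes, the memory and the earlier gadgets do not alter its neighbours. So it has at most one dissenter.

It follows that $\Psi(\boldsymbol y^\omega)\le kM\le T^\epsilon$ for large $T$.

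In each complete gadget take, as a test, the first point of the bus of the output gate. There are $N\ge(T-kM)/C-1\ge T/(2C)$ tests, and their labels are the first $N$ outputs of the generator. Lemma 4.5 gives the result with $c:=1/(6C)$. ∎

### A.5 Theorem 3.9

Fix the current trial $n\ge2$. Define a graph $\mathcal G$ on $[n]$ in which $s<t$ are adjacent if fewer than $k$ of $x_1,\dots,x_t$ lie strictly between $x_s$ and $x_t$. We identify each vertex with its context.

A context and its $k$ neighbours are consecutive among the contexts presented up to that trial. So the variables of each factor $\psi_t$ form a clique of $\mathcal G$. Given a tree decomposition of width $w$, junction tree inference [16] computes the marginals of $w_n$ in time $K^{w+1}\mathrm{poly}(n)$. By Appendix A.1 it therefore suffices to construct, in polynomial time, a tree decomposition of $\mathcal G$ of width $\mathcal O(k\log n)$.

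**Lemma A.1.** *Let $I$ be a closed interval containing exactly $k$ of $x_1,\dots,x_\tau$. There are a point $p\in I$ and a set $\mathcal S$ of at most $k(2+\log n)$ vertices such that:*

- *No vertex outside $\mathcal S$ is located at $p$.*
- *If $s,t\notin\mathcal S$ lie on opposite sides of $p$, and $\max\{s,t\}\ge\tau$, then $s$ and $t$ are not adjacent.*

*Proof.* Put the $k$ given vertices into $\mathcal S$ and call $I$ the current interval. Go through $t=\tau+1,\dots,n$, adding $t$ to $\mathcal S$ whenever $x_t$ lies in the current interval.

Whenever the current interval contains $2k$ of the contexts presented so far, consider the convex hull of the leftmost $k$ and that of the rightmost $k$. Replace the current interval by whichever of the two contains fewer of $x_1,\dots,x_n$. This at least halves that count, so it happens at most $\log n$ times. The bound on $|\mathcal S|$ follows.

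The intervals are nested, and we take $p$ in the last of them. From trial $\tau$ onwards the current interval contains $p$ and at least $k$ presented contexts. Moreover, every presented context in it belongs to $\mathcal S$. This gives the first claim. For the second, on trial $\max\{s,t\}$ the current interval lies strictly between $x_s$ and $x_t$. □

**Lemma A.2.** *For every non-empty $\mathcal U\subseteq[n]$ we can find, in polynomial time, a set $\mathcal S$ of $\mathcal O(k\log n)$ vertices such that every component of $\mathcal G-\mathcal S$ contains at most half of $\mathcal U$.*

*Proof.* Call an open interval, which may be unbounded, *heavy* if it contains more than half of $\mathcal U$. Call it *$\tau$-sparse* if it contains at most $3k+1$ of $x_1,\dots,x_\tau$. The whole line is heavy and $0$-sparse. If some heavy interval is $n$-sparse, let $\mathcal S$ be its set of vertices and we are done.

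Otherwise let $\tau$ be least such that no heavy interval is $\tau$-sparse. Then some heavy interval $J$ contains exactly $3k+2$ of $x_1,\dots,x_\tau$. Among the first $\tau$ contexts consider three groups:

- the $k$ nearest to $J$ on its left;
- the middle $k$ inside $J$;
- the $k$ nearest to $J$ on its right.

Apply Lemma A.1 to the convex hull of each group, obtaining points $p_-$, $p_0$ and $p_+$. If there are fewer than $k$ contexts on one side of $J$, let that group consist of all of them and instead take $p_-=-\infty$ or $p_+=\infty$. Let $\mathcal S$ be the union of the groups, the $3k+2$ contexts in $J$, and the sets given by the lemma.

Every vertex in $(p_-,p_+)$ that is not in $\mathcal S$ has index greater than $\tau$. By Lemma A.1, each component of $\mathcal G-\mathcal S$ thus lies in $(p_-,p_0)$, in $(p_0,p_+)$, or outside $(p_-,p_+)$. The first two intervals each contain at most $k+(2k+1)$ of $x_1,\dots,x_\tau$, so they are $\tau$-sparse and hence not heavy. The remaining region is disjoint from the heavy interval $J$. □

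We finish with the standard recursion [21]. Let $\sigma$ be the bound on $|\mathcal S|$ in Lemma A.2. Write $\partial\mathcal A$ for the set of vertices outside $\mathcal A$ that are adjacent to $\mathcal A$.

Given a connected set $\mathcal A$ with $|\partial\mathcal A|\le2\sigma$, pick $v\in\mathcal A$ and apply Lemma A.2 to $\mathcal U:=\partial\mathcal A\cup\{v\}$. Create the bag $\mathcal U\cup(\mathcal S\cap\mathcal A)$. Recurse on each component $\mathcal A'$ of what remains of $\mathcal A$ when this bag is removed, making the resulting bags its children.

Each $\mathcal A'$ lies in one component of $\mathcal G-\mathcal S$. Every vertex of $\partial\mathcal A'$ is either in $\mathcal S$ or in that component's share of $\mathcal U$. Hence $|\partial\mathcal A'|\le\sigma+\lfloor(2\sigma+1)/2\rfloor=2\sigma$, and the recursion can continue. Starting from the components of $\mathcal G$, we obtain a tree decomposition of width at most $3\sigma$. ∎

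### A.6 Theorem 3.10

We may assume that $\Lambda$ is a power of two. Let $\delta\in(0,1/2]$ be a number chosen below, and define:
$$L:=k\lceil8\sqrt d/\delta\rceil^d\big(1+\log(\sqrt d\Lambda)\big)\quad;\quad m:=\lceil L/\delta\rceil.$$

Translate all contexts by one vector drawn uniformly from $[0,\Lambda)^d$. On trial $t$, a *cell* is a maximal dyadic subcube of $[0,2\Lambda)^d$ that contains at most $m$ of $x_1,\dots,x_t$. The cells form a partition, which is refined as $t$ grows. Release a trial as soon as it does not share a cell with all its neighbours.

The weight $w_t$ is now a product over cells. We can compute $p_{t,a}$ by enumerating the at most $K^m$ labellings of the cell of $x_t$. The dissection has depth $\mathcal O(\log\Lambda)$, so the time per trial is $K^{\mathcal O(m)}=\Lambda^{\mathcal O(\delta^{-d-1})}$.

It remains to count the released trials. For $s>k$ let $r_s\in[1,\sqrt d\Lambda]$ be the distance from $x_s$ to $x_{n_k(s)}$. Call $s$ *crowded* if more than $m$ of $x_1,\dots,x_T$ are within distance $r_s/\delta$ of $x_s$. This does not depend on the translation.

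**Crowded trials.** Fix a context $z$ and an integer $j\ge0$. Consider the trials $s$ with $r_s\in[2^j,2^{j+1})$ and $\|x_s-z\|\le r_s/\delta$. Their contexts lie in a cube of side $2^{j+2}/\delta$, which is covered by $\lceil8\sqrt d/\delta\rceil^d$ cubes of diameter $2^{j-1}$. Each small cube holds at most $k$ of them, since otherwise the last would have $r_s\le2^{j-1}$.

Summing over $j$, there are at most $L$ trials $s$ with $\|x_s-z\|\le r_s/\delta$. Counting the pairs $(s,z)$ then shows that at most $LT/m\le\delta T$ trials are crowded.

**Other trials.** Suppose that $s>k$ is not crowded. Choose an integer power of two, $h$, with:
$$\frac{r_s}{2\delta\sqrt d}<h\le\frac{r_s}{\delta\sqrt d}.$$
If $h\ge2\Lambda$ then $T\le m$, so there is only one cell and $s$ is never released. Otherwise the dyadic cube of side $h$ containing $x_s$ has diameter at most $r_s/\delta$. It thus holds at most $m$ contexts and always lies within a cell.

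So $s$ can be released only if $x_s$ is within distance $r_s$ of the boundary of this cube. The translated point is uniform modulo $h$, so this has probability at most $2dr_s/h\le4d^{3/2}\delta$.

We have shown that $\mathbb E|\mathcal R|\le k+(1+4d^{3/2})\delta T$. Lemma 5.1 with $\beta:=\delta$ and $\eta:=\epsilon/K$ now gives:
$$\mathbb E[R(\boldsymbol y)]\le\frac{\epsilon T}2+\mathcal O\left(\frac{(\Phi_f(\boldsymbol y)+\delta T)\ln(1/\delta)}{\epsilon}\right).$$
Taking $\delta$ to be a sufficiently small constant multiple of $\epsilon^3$ completes the proof. ∎

### A.7 Theorem 3.11

Let $m:=\max\{2,k,\lceil T^{1/(k+2)}\rceil\}$. Run CBNN with $n(t)$ drawn uniformly from the $\min\{m,t-1\}$ nearest earlier contexts.

Call a trial $t>m$ *bad* if at least $k$ of its $m$ nearest earlier contexts have labels different from $y_t$. On every other trial $t>m$ we have $y_t\ne y_{n(t)}$ with probability less than $k/m$.

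To count the bad trials, generate the order from independent uniform arrival times in $[0,1]$. Fix a context $x$, and consider the other contexts that arrive before time $\tau$. Define two probabilities:

- $b(\tau)$, that there are at least $m$ of them, and at least $k$ of the $m$ nearest to $x$ have labels different from $\hat y(x)$;
- $u(\tau)$, that there are at least $k$ of them, and all of the $k$ nearest to $x$ have labels different from $\hat y(x)$.

Given the set of contexts that arrive before $\tau$, each arrives before $\tau/m$ independently with probability $1/m$. If the first event holds, fix $k$ differently labelled contexts among the $m$ nearest. The probability that, of these $m$ contexts, exactly the fixed $k$ arrive before $\tau/m$ is:
$$m^{-k}(1-1/m)^{m-k}\ge m^{-k}/4.$$
Hence $u(\tau/m)\ge m^{-k}b(\tau)/4$, which gives:
$$\int_0^1b(\tau)\,d\tau\le4m^{k+1}\int_0^1u(\tau)\,d\tau.$$

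The left side is the probability that the trial of $x$ is bad. Since $f$ returns one of its inputs, the integral on the right is at most the probability that $f$ errs on that trial. Summing over $x$ gives:
$$\mathbb E[\Phi(\boldsymbol y)]\le m+\frac{kT}m+4m^{k+1}\mathbb E[\Phi_f(\boldsymbol y)]\in\mathcal O\left(T^{\frac{k+1}{k+2}}\,\mathbb E[\Phi_f(\boldsymbol y)]\right).$$

The order and the indices $n(t)$ do not depend on Learner's actions, so we may condition on them and apply Equation (1). Taking $\rho:=T^{(k+1)/(2k+4)}$ and averaging gives the result. ∎

### A.8 Lemma 4.2

Identify each function with the set $\mathcal Z\subseteq\{0,1\}^{k^2}$ on which it equals $1$. Place the sources first, followed by the other functions in order of increasing $|\mathcal Z|$. For each non-source $\mathcal Z$ we need $k$ earlier functions that disagree with it on pairwise disjoint sets.

If $|\mathcal Z|\ge k$, choose distinct $z_1,\dots,z_k\in\mathcal Z$ and use the sets $\mathcal Z\setminus\{z_i\}$.

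If $|\mathcal Z|<k$, call a pair of coordinates *bad* if two elements of $\mathcal Z$ differ in exactly those two coordinates. There are at most $\binom{k-1}2\le k^2-k$ bad pairs. After deleting one coordinate from each, we can still choose $k$ coordinates, and no two of them form a bad pair.

For each chosen coordinate $i$ use the set $\mathcal Z\cup(\mathcal Z\oplus e_i)$, where $\oplus e_i$ flips coordinate $i$. This function ignores coordinate $i$, so it is a source. It disagrees with $\mathcal Z$ only within $\mathcal Z\oplus e_i$. These $k$ sets are pairwise disjoint, because $z\oplus e_i=z'\oplus e_j$ with $z,z'\in\mathcal Z$ and $i\ne j$ would make $\{i,j\}$ bad. ∎

### A.9 Lemma 4.3

Add the registers in order of their largest node index. Consider a register whose largest index $j$ belongs to a non-input node. Replace each occurrence of $v_j$ by its expression in two earlier nodes. The register becomes a function of at most $(q-1)+2=k^2$ nodes, all with index less than $j$. Pad this list of nodes to length exactly $k^2$.

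Substitute these nodes for the coordinates in the ballot circuit of Lemma 4.2. Each of its sources depends on at most $q$ coordinates, and so becomes a register that has already been added. The condition on dissenters holds for every assignment to the coordinates, so it holds for every key. Hence a constant number of new gates produces the register. There are $\mathcal O(S^q)$ registers. ∎

### A.10 Lemma 4.4

Bus points have first coordinate $0$ modulo $4k$, and wire points have first coordinate $2k$ modulo $4k$. All the columns $c(g,i)$ lie in $[8k^2,X]$, and distinct columns are at least $8k^2$ apart.

Consider a wire of gate $g$ that starts from the bus of $s$. An earlier wire in the same column belongs to a gate $g'\le g-W\le s$, so it ends at height at most $Y_s-D$. All earlier wires are therefore at distance more than $4k^2$ from this wire.

- *The first $k$ points of the wire.* The $k$ points of the bus of $s$ immediately to the left of the column are at distance at most $(4k^2-2k)+k<4k^2$. All other buses are at distance at least $2D-k$. So every neighbour is on this wire or on the bus of $s$, and has the same label as the point.
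- *Later points of the wire.* The $k$ preceding points of the wire are within distance $k$, whereas every bus point is at distance at least $2k$. So those $k$ points are the neighbours.

Now consider the bus of $g$. All earlier points that are not on it have height at most $Y_g-D$.

- *The first $k$ points of the bus, when $g$ is not a source.* Each of the $k$ tips of $g$ is at distance at most $\sqrt{D^2+X^2}=\sqrt{D^2+D}<D+1$. Every other earlier point that is not on this bus has height at most $Y_g-D-1$. So every neighbour is on the bus or is a tip. The tips have labels $F_{s_1(g)}(\omega),\dots,F_{s_k(g)}(\omega)$, of which at most one differs from $F_g(\omega)$.
- *Later points of the bus.* The $k$ preceding points of the bus are within distance $4k^2<D$, so they are the neighbours. ∎

### A.11 Lemma 4.5

We build a distinguisher with the contexts hard-wired. Given a string of $N$ bits, it uses them as the labels of the tests, forms the corresponding losses, and simulates the learner. It then picks a uniformly random test, and accepts if the learner incurred loss there. This is a randomised circuit of size polynomial in $\lambda$, and its random bits can be fixed without reducing its advantage.

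If the string is uniform then the label of each test is independent of everything the learner has seen before acting. This remains true if whole loss vectors are revealed. So the distinguisher accepts with probability at least $1/2$.

By pseudorandomness, for all sufficiently large $T$ it accepts with probability at least $1/3$ when the string comes from a random key. Hence for some key the learner has expected loss at least $N/3$, while $\boldsymbol y^\omega$ has zero loss. ∎

### A.12 Lemma 5.1

Define:
$$V_t:=\sum_{\boldsymbol y\in[K]^t}w_t(\boldsymbol y)\quad;\quad V_t':=\sum_{\boldsymbol y\in[K]^t}w_t(\boldsymbol y)\exp(-\eta\hat\ell_{t,y_t}).$$
We have $V_1=1$. The factor of trial $t+1$ sums to $1$ over $y_{t+1}$, whether or not it is released. Releasing an earlier trial multiplies each weight by at most $1/\beta$, since its factor was at least $\beta/K$. Hence:
$$\ln V_T'\le|\mathcal R|\ln(1/\beta)+\sum_{t\in[T]}\ln(V_t'/V_t).$$

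Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we also have:
$$\ln(V_t'/V_t)=\ln\sum_{a\in[K]}p_{t,a}\exp(-\eta\hat\ell_{t,a})\le-\eta\ell_{t,a_t}+\frac{\eta^2}{2p_{t,a_t}}.$$

Keeping only the term of the comparator policy $\boldsymbol y$ in $V_T'$ gives:
$$\ln V_T'\ge-\Phi_f(\boldsymbol y)\ln(K/\beta)-|\mathcal R|\ln K+T\ln(1-\beta)-\eta\sum_{t\in[T]}\hat\ell_{t,y_t}.$$

Combine these three inequalities and take expectations. The result follows from $\mathbb E[\hat\ell_{t,a}]=\ell_{t,a}$, $\mathbb E[1/p_{t,a_t}]=K$ and $-\ln(1-\beta)\le2\beta$. ∎
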